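\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathbb B}
\newcommand{\Mh}{\widehat M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}

\title{On the Structural Stability of MPECs with Applications to\\ Bilevel Hyperparameter Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization problem is structurally stable if small perturbations of its data preserve the topology of its whole family of sublevel sets. We characterize this property for a mathematical program with equilibrium constraints (MPEC) with $C^2$ data and a compact feasible set. It holds if and only if a Mangasarian--Fromovitz condition of Clarke type holds at every feasible point, every C-stationary point is strongly stable, and different C-stationary points have different objective values. This is the counterpart for MPECs of the theorem of Guddat, Jongen and Weber for nonlinear programs. Neither MPEC-LICQ nor strict complementarity is assumed. The result singles out one constraint qualification of Mangasarian--Fromovitz type: the version for the tightened program is not necessary, while NNAMCQ and the version for the relaxed program are not sufficient. We apply the theorem to hyperparameter selection for L1-loss support vector classification.
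\end{abstract}

\section{Introduction}

Bilevel problems, such as hyperparameter selection by cross-validation \cite{LLZ22}, are often rewritten as mathematical programs with equilibrium constraints (MPECs). Their data come from measurements, so one would like to know when a small error leaves the problem qualitatively unchanged. This concerns its minimizers, its saddle points and the way in which its sublevel sets merge.

For nonlinear programming (NLP) the answer is classical. Guddat and Jongen \cite{GJ} and Jongen and Weber \cite{JW} proved that an NLP with a compact feasible set is structurally stable exactly when three conditions hold: the Mangasarian--Fromovitz constraint qualification (MFCQ), strong stability of all stationary points in the sense of Kojima \cite{Kojima}, and distinct stationary values. This theorem is a main reason to regard MFCQ as the natural constraint qualification (CQ) of NLP.

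For MPECs, several conditions carry the name of MFCQ. Li, Li and Zemkoho \cite{LLZ} compared three of them: MPEC-MFCQ-T, the no nonzero abnormal multiplier CQ (NNAMCQ) and MPEC-MFCQ-R. They also showed that, in bilevel hyperparameter optimization (BHO) for support vector classification (SVC), both MPEC-LICQ and MPEC-MFCQ-T fail as soon as two complementarity pairs are biactive. A stability theory for such models therefore has to work without these two conditions.

On the topological side, Jongen, R\"uckmann and Shikhman developed Morse theory for MPECs under MPEC-LICQ \cite{JRSa}. In \cite{JRSb} they introduced a further Mangasarian--Fromovitz condition (MFC), and proved local stability of the feasible set under a stronger version of it; see also \cite{DJRS,Shikhman}. Strong stability of C-stationary points was characterized under MPEC-LICQ in \cite{JSS} and studied under weaker CQs in \cite{HR}. To our knowledge, no characterization of structural stability has been available for MPECs.

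Our main contribution is such a characterization, Theorem \ref{main}. The CQ that it selects is MFC, which lies strictly between MPEC-MFCQ-T and NNAMCQ. The main difficulty is that a strongly stable point can be highly degenerate. Its multipliers may be nonunique and may change sign, and its active set may change under perturbation. We show that such a point can always be deformed into a nondegenerate one without changing the topological type of the problem. We then identify the required CQ for a BHO model.

Section \ref{s2} gives the definitions. Section \ref{s3} states the theorem and relates it to the CQs of \cite{LLZ}. Section \ref{s4} treats BHO, and Section \ref{s5} concludes. The proof of the theorem is in the appendices.

\medskip\noindent\textbf{Notations.}
The Euclidean norm is $|\cdot|$, and $\B_r(v)$ is the closed ball of radius $r$ about $v$. The Lipschitz constant of a map $u$ is $\Lip u$. A cutoff at $v$ is a smooth, compactly supported function with values in $[0,1]$ that equals $1$ near $v$. A continuous selection of finitely many maps is a continuous map that agrees at each point with one of them.

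\section{Constraint Qualifications and Stability for MPECs}\label{s2}

We consider
\begin{equation}\tag{MPEC}
\begin{array}{cl}
\min\limits_{v\in\R^n}& f(v)\\
\text{s.t.}& g_i(v)\le0\ (i=1,\dots,m),\qquad h_i(v)=0\ (i=1,\dots,p),\\
& 0\le G_i(v)\perp H_i(v)\ge0\ (i=1,\dots,l),
\end{array}
\end{equation}
where all functions are $C^2$. Put $c=(-g,h,G,H):\R^n\to\R^q$ and denote the problem by $P=(f,c)$. Its feasible set is $M=M(P)$, and its sublevel sets are $L^a(P)=\{v\in M: f(v)\le a\}$. The two indices of $G_i$ and $H_i$ form a \emph{pair}.

Throughout, $M$ is nonempty and compact. Fix a closed ball $K$ with $M\subset\operatorname{int}K$. Perturbations of $P$ are $C^2$ functions supported in $K$, measured in the $C^2$ norm. The strong Whitney topology leads to the same notion of structural stability, because a small perturbation can be cut off away from $M$.

\begin{definition}
A vector $\lambda\in\R^q$ is \emph{admissible} at $v\in M$ if $\lambda_rc_r(v)=0$ for all $r$, $\lambda_r\ge0$ for the inequality constraints, and $\lambda_r\lambda_{r'}\ge0$ for every pair $\{r,r'\}$. An admissible vector is a \emph{multiplier} if $\nabla f(v)=\sum_r\lambda_r\nabla c_r(v)$. If a multiplier exists, $v$ is \emph{C-stationary}, or simply \emph{stationary}, and $f(v)$ is a \emph{stationary value}.
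\end{definition}

\begin{definition}
A nonzero admissible vector is \emph{abnormal} if $\sum_r\lambda_r\nabla c_r(v)=0$. \emph{MPEC-MFCQ-C} holds at $v$ if there is no abnormal vector.
\end{definition}

This is the condition MFC of \cite{JRSb}, with $g$ and $h$ included and renamed to match \cite{LLZ}. The other three conditions differ from it only in the rule imposed on biactive pairs. There is no rule for MPEC-MFCQ-T. For NNAMCQ the rule is that $\lambda_r,\lambda_{r'}>0$ or $\lambda_r\lambda_{r'}=0$, and for MPEC-MFCQ-R it is that $\lambda_r,\lambda_{r'}\ge0$. MPEC-LICQ means that all active gradients are linearly independent. Hence
\[
\text{MPEC-LICQ}\Rightarrow\text{MPEC-MFCQ-T}\Rightarrow\text{MPEC-MFCQ-C}\Rightarrow\text{NNAMCQ}\Rightarrow\text{MPEC-MFCQ-R}.
\]

\begin{remark}\label{closed}
Admissibility is preserved by limits and by positive scaling. Let MPEC-MFCQ-C hold at $v$, let $P_k\to P$, and let $v_k\to v$ with $v_k\in M(P_k)$. Normalizing multipliers shows that MPEC-MFCQ-C holds at $v_k$ for large $k$. It also shows that multipliers at $v_k$ are bounded and that their limits are multipliers at $v$.
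\end{remark}

\begin{definition}[\cite{Kojima,JSS}]
A stationary point $v^*$ is \emph{strongly stable} if there is $r_0>0$ with the following property. For every $r\in(0,r_0]$, each problem sufficiently close to $P$ in $C^2(\B_{r_0}(v^*))$ has exactly one stationary point in $\B_{r_0}(v^*)$, and this point lies in $\B_r(v^*)$.
\end{definition}

\begin{definition}
Let $E(P)=\{(v,a): v\in L^a(P)\}$. Problems $P$ and $P'$ are \emph{equivalent} if there is a homeomorphism $E(P)\to E(P')$ of the form $(v,a)\mapsto(\Phi_a(v),\psi(a))$, where $\psi$ is an increasing homeomorphism of $\R$. The problem $P$ is \emph{structurally stable} if all problems near $P$ are equivalent to $P$.
\end{definition}

This is the definition of \cite{GJ,JW}, except that we do not ask the maps $\Phi_a$ to extend to $\R^n$.

A stationary point is \emph{nondegenerate} if three conditions hold. First, MPEC-LICQ holds. Second, the multiplier is nonzero at all active inequalities and at both members of each biactive pair. Third, $\nabla^2(f-\lambda^\top c)$ is nonsingular on the common kernel of the active gradients. Nondegenerate points are strongly stable, by the implicit function theorem. We call a problem \emph{generic} if MPEC-LICQ holds on its feasible set and its stationary points are nondegenerate with distinct values. Its feasible set is then a topological manifold with boundary.

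\begin{theorem}[\cite{JRSa}]\label{jrs}
Generic problems are dense. For a generic problem and $a<b$, the set $L^a$ is a deformation retract of $L^b$ if $[a,b]$ contains no stationary value. If $[a,b]$ contains exactly one stationary value, and it lies in $(a,b)$, then $L^b$ is homotopy equivalent to $L^a$ with one cell attached.
\end{theorem}

Here distinct values are obtained by adding small constants to $f$ near the stationary points.

\section{Relationships Between Constraint Qualifications and Structural Stability}\label{s3}

\subsection{Characterization of Structural Stability}

\begin{theorem}\label{main}
For an MPEC $P$ with $C^2$ data and a nonempty compact feasible set, the following statements are equivalent.
\begin{itemize}
\item[(i)] $P$ is structurally stable.
\item[(ii)] MPEC-MFCQ-C holds on $M$, and all problems near $P$ have the same finite number of stationary values.
\item[(iii)] The following three conditions hold:
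\begin{itemize}
\item[\rm(C1)] MPEC-MFCQ-C holds at every feasible point;
\item[\rm(C2)] every C-stationary point is strongly stable;
\item[\rm(C3)] different C-stationary points have different objective values.
\end{itemize}
\end{itemize}
If these statements hold and $m=0$, then for each $P'=(f',c')$ near $P$ there is a single homeomorphism $\Phi:M(P)\to M(P')$ with $f'\circ\Phi=\psi\circ f$, where $\psi$ is an increasing homeomorphism of $\R$.
\end{theorem}

The implication (iii)$\Rightarrow$(i) is proved in Appendix \ref{suff}, and the other implications in Appendix \ref{nec}. As a consequence, Morse theory extends to degenerate points.

\begin{corollary}
Assume (C1)--(C3). If $[a,b]$ contains exactly one stationary value, and it lies in $(a,b)$, then $L^b(P)$ is homotopy equivalent to $L^a(P)$ with one cell attached. The number of stationary points is at least the sum of the Betti numbers of $M$.
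\end{corollary}

\begin{proof}
The problem is equivalent to a generic one. By Step 2 of Appendix \ref{nec}, $\psi$ matches their stationary values. Now apply Theorem \ref{jrs}.
\end{proof}

\subsection{Some Counterexamples}

None of the other four CQs in Section \ref{s2} can replace MPEC-MFCQ-C in (C1).

\begin{example}[MPEC-MFCQ-T is not necessary]
Minimize $v_2+2v_3$ subject to
\[
0\le v_2-v_1\perp v_2+v_1\ge0,\qquad 0\le v_3-v_1\perp v_3+v_1\ge0,\qquad v_1^2\le1 .
\]
In an abnormal vector, the two entries of each pair would sum to zero and hence vanish. The remaining entry would then vanish too, so (C1) holds.

For a multiplier, the entries of the two pairs sum to $1$ and $2$. The $v_1$-component then shows that the origin is the only stationary point, and that both entries of the second pair are at least $1/2$. By Remark \ref{closed}, every stationary point of a nearby problem is close to $0$ and lies on the curve $G_2=H_2=0$. Along this curve $\min(G_1,H_1)$ is strictly monotone and has exactly one zero. Global minimizers are stationary under NNAMCQ \cite{Ye}, so there is exactly one stationary point.

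Thus (C2) and (C3) hold, and the problem is structurally stable. MPEC-MFCQ-T fails at the origin, where four complementarity constraints are active in $\R^3$.
\end{example}

\begin{example}[NNAMCQ is not sufficient]\label{ex2}
Minimize $-v_5$ subject to
\[
0\le v_1\perp v_2\ge0,\quad 0\le v_3\perp v_4\ge0,\quad v_1+v_2-v_3-v_4+v_5^2=0,\quad |v|^2\le1 .
\]
At the origin, the dependencies among the active gradients have pair entries proportional to $(1,1,-1,-1)$. So NNAMCQ holds there and MPEC-MFCQ-C fails. MPEC-LICQ holds at all other feasible points; on the unit sphere, test a dependency against $(v_1,\dots,v_4,v_5/2)$. There is no stationary point with $|v|<1$.

Take a small perturbation that makes the problem generic, and cut it off near the origin. The resulting problem satisfies NNAMCQ everywhere, as well as (C2) and (C3). By Theorem \ref{main}, it is not structurally stable.
\end{example}

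\subsection{Discussions on the Proof and on Solution Methods}

Uniqueness of the stationary point along a family of problems does not by itself give topological triviality. This fails even for real polynomials \cite{King}. The flow that should trivialize the family can carry other points into the stationary point.

We therefore use only three kinds of deformation, each of which keeps the stationary point fixed. We change the objective linearly, we change a constraint without changing its first-order terms, or we make a constraint with zero multiplier inactive. In each case, uniqueness of the stationary point for \emph{other} nearby problems yields a function that keeps the flow away from that point. These three deformations reduce the theorem to the case in which MPEC-LICQ holds at the stationary points.

Trivializing vector fields of this kind go back to Kuo \cite{Kuo}, and the special role of linear families is known from complex singularity theory \cite{Parusinski}. The use of degree theory follows \cite{Kojima}.

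The same CQ matters for relaxation methods. In Example \ref{ex2}, the points $(0,0,\sqrt t,\sqrt t,(4t)^{1/4})$ are KKT points of the Scholtes relaxation $G_iH_i\le t$ for small $t>0$. Their limit is not even weakly stationary, although NNAMCQ and MPEC-MFCQ-R hold there. So the convergence statement quoted in \cite[Theorem 3.12(i)]{LLZ} needs a stronger assumption than MPEC-MFCQ-R.

\section{Applications to Bilevel Hyperparameter Optimization}\label{s4}

As in \cite{LLZ}, let $A$ and $B$ be the block diagonal matrices whose rows are the signed validation and training samples of all folds. Let $\ell$ be a $C^2$ validation loss, for example the logistic loss, and let $0<C_{\min}<C_{\max}$. Cross-validation for L1-loss SVC becomes
\begin{equation}\label{bho}
\begin{array}{cl}
\min\limits_{C,\alpha,\xi}&\ell(AB^\top\alpha)\\
\text{s.t.}&0\le\alpha\perp BB^\top\alpha-\mathbf 1+\xi\ge0,\quad 0\le\xi\perp C\mathbf 1-\alpha\ge0,\quad C_{\min}\le C\le C_{\max}.
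\end{array}
\end{equation}
The feasible set is nonempty. It is compact because $\xi=(\mathbf 1-BB^\top\alpha)_+$ on it. Let $\Lambda=\{i:(BB^\top\alpha)_i=1\}$ be the set of samples on the margin, which is $\Lambda_1\cup\Lambda_3$ in \cite{LLZ}.

\begin{theorem}
MPEC-MFCQ-C holds at a feasible point of \eqref{bho} if and only if $(BB^\top)_{(\Lambda,\Lambda)}$ is positive definite. Hence \eqref{bho} is structurally stable if and only if this matrix is positive definite at every feasible point and (C2) and (C3) hold.
\end{theorem}

\begin{proof}
Let an admissible vector annihilate the active gradients. Write $(a,b)$ for its entries on the first family of pairs and $(a',b')$ for those on the second. The $\alpha$- and $\xi$-components give
\[
a+BB^\top b-b'=0,\qquad b+a'=0 .
\]
Thus $b$ is supported in $\Lambda$, and $|B^\top b|^2=-a^\top b-a'^\top b'\le0$. If the matrix is positive definite, then $b=a'=0$ and $a=b'$. Since $C>0$, the vectors $a$ and $b'$ have disjoint supports, so both vanish. The $C$-component then shows that the entries for the bounds vanish.

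Conversely, let $b\ne0$ be supported in $\Lambda$ with $B^\top b=0$. Taking $a'=-b$ and all other entries zero gives an abnormal vector. The last claim follows from Theorem \ref{main}.
\end{proof}

Thus the hypothesis under which \cite[Theorem 4.2]{LLZ} obtains MPEC-MFCQ-R is, for \eqref{bho}, exactly the CQ that structural stability requires. It allows two or more biactive pairs, in which case MPEC-LICQ fails by a count of gradients.

\begin{remark}
Consider the misclassification model of \cite{LLZ} with the same bounds on $C$, and suppose that some feasible point has no validation sample on the separating hyperplane. The objective is constant on the feasible set near that point. This gives infinitely many local minimizers, which are stationary because the constraints are affine. So that model is not structurally stable.
\end{remark}

\section{Conclusions}\label{s5}

Structural stability of an MPEC is governed by the same three conditions as in NLP, once MFCQ is read as MPEC-MFCQ-C and stationarity as C-stationarity. For SVC with a smooth validation loss, the CQ reduces to linear independence of the margin samples in each fold. We have not addressed whether the homeomorphisms extend to the ambient space, or what happens for noncompact feasible sets.

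\appendix

\section{Properties of Multipliers}

A set $I$ of indices active at $v$ is \emph{complete} if it contains all equality constraints and at least one member of each pair. An index in $I$ is \emph{signed} if it is an inequality or belongs to a pair contained in $I$. For vectors supported in $I$, admissibility depends only on the signed entries. To \emph{open} constraint $r$ at $v$ means to add $s\chi$ to $c_r$, where $s>0$ and $\chi$ is a cutoff at $v$.

\begin{lemma}\label{reduce}
Let MPEC-MFCQ-C hold at $v$, and let $\lambda$ be a multiplier supported in a complete set $I$. Then a polygonal path of multipliers supported in $I$ joins $\lambda$ to a multiplier $\lambda^0$ with the following property. It is supported in a complete set $S\subset I$ with independent gradients, and it is nonzero at all signed indices of $S$. Moreover, arbitrarily small perturbations supported near $v$ make $v$ nondegenerate with multiplier $\lambda^0$.
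\end{lemma}

\begin{proof}
If $\lambda$ vanishes at a signed index, remove that one index from $I$. If it does not, and the gradients in $I$ are dependent, take a dependency $\mu\neq0$. It is nonzero at some signed index, since otherwise it would be abnormal. Move $\lambda$ along $\mu$ or $-\mu$ until a signed entry first vanishes. Repeating these steps gives $\lambda^0$ and $S$.

For the last claim, open the active constraints outside $S$. Then add a small multiple of $\chi\,|\cdot-v|^2$ to $f$ to make the reduced Hessian nonsingular.
\end{proof}

Call an open ball $\U$ of problems \emph{uniform} if there are disjoint closed balls $B_1,\dots,B_N\subset\operatorname{int}K$ such that each problem in $\U$ satisfies (C1) and has exactly $N$ stationary points, one in the interior of each $B_\nu$. By Remark \ref{closed}, these points depend continuously on the problem.

\begin{lemma}\label{connected}
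For a problem in a uniform ball, the set of multipliers at each stationary point is connected.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of all $(y,\lambda)\in\R^q\times\R^q$ such that $y$ is a feasible vector of constraint values and $\lambda$ is admissible for $y$. It is a product. An equality or an inequality contributes a factor homeomorphic to $\R$. A pair contributes two half-planes and two quadrants glued cyclically, which is homeomorphic to $\R^2$. So $\Gamma\cong\R^q$, and the Brouwer degree applies to
\[
\mathcal K:\R^n\times\Gamma\to\R^{n+q},\qquad
\mathcal K(v,y,\lambda)=\Bigl(\nabla f(v)-\sum\nolimits_r\lambda_r\nabla c_r(v),\ c(v)-y\Bigr).
\]
The zeros of $\mathcal K$ are the stationary points with their multipliers. At a nondegenerate stationary point, $\mathcal K$ is a local homeomorphism.

Suppose that the compact set of zeros over $v\in B_\nu$ splits into two nonempty compact parts. Enclose them in bounded open sets $O_1,O_2$ with disjoint closures in $B_\nu\times\Gamma$. The degrees $d_1,d_2$ of $\mathcal K$ on these sets do not change under small perturbations. Apply Lemma \ref{reduce} to a multiplier in the first part. It gives a nearby problem whose only zero over $B_\nu$ is nondegenerate and lies in $O_1$. Hence $|d_1|=1$ and $d_2=0$. By symmetry $|d_2|=1$, a contradiction.
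\end{proof}

\section{The Lifted Problem}

We remove the inequalities by adding one variable. Let $x=(v,z)\in\R^{n+1}$, and group the constraint functions into the $k=p+l+1$ \emph{blocks}
\[
\{h_i\},\qquad \{G_i,H_i\},\qquad \{-g_1,\dots,-g_m,z\}.
\]
Let $F_i$ be the minimum of block $i$. With $\partial M=\{v\in M:\max_i g_i(v)=0\}$, which is empty if $m=0$, we have
\[
\Mh:=F^{-1}(0)=(M\times\{0\})\cup(\partial M\times[0,\infty)).
\]
A \emph{system} is such a map $F$ together with a $C^2$ objective $\varphi$ on $\R^{n+1}$. The \emph{lift} of $P$ is the system with $\varphi=f+z$.

Let $J(x)$ be the compact convex set of matrices whose row $0$ is $\nabla\varphi(x)$ and whose row $i$ is a convex combination of the gradients of the minimal members of block $i$. A point $x\in\Mh$ is \emph{regular} if every $W\in J(x)$ has independent rows.

\begin{lemma}\label{lift}
Under (C1), rows $1,\dots,k$ of every $W\in J(x)$ are independent for all $x\in\Mh$. The nonregular points of the lift are exactly the points $(v,0)$ with $v$ stationary.
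\end{lemma}

\begin{proof}
A dependency among the rows has the form $\lambda_0\nabla\varphi=\sum_r\lambda_r\nabla c_r+\lambda_z\nabla z$. The coefficients are supported on active members and have one sign within each block. The $z$-component gives $\lambda_z=\lambda_0$. If $\lambda_0=0$, then $\lambda$ or $-\lambda$ is abnormal. Otherwise scale to $\lambda_0=1$; then $z=0$ and $\lambda$ is a multiplier. Conversely, every multiplier gives such a dependency.
\end{proof}

We need coordinates at regular points. Clarke's inverse function theorem \cite{Clarke} would require one subspace on which all matrices in $J(x)$ are invertible, which is the stronger assumption of \cite{JRSb,DJRS}. The next lemma avoids this. It is only a tool here, and we include a proof because we know no published reference. Both it and Appendix \ref{flow} use the following consequence of the Jordan--Brouwer theorem and invariance of domain.

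\begin{itemize}
\item[(J)] Let two continuous injective maps from a closed ball $D\subset\R^d$ to $\R^d$ agree outside a compact set $S\subset\operatorname{int}D$. Then they have the same image. Hence they differ by a homeomorphism of $D$ that is the identity outside $S$.
\end{itemize}

Let $\mathcal A$ be a compact convex set of surjective linear maps $\R^d\to\R^{d'}$, and let $\sigma>0$ be the least singular value that occurs in $\mathcal A$. Call a map $u$ \emph{nearly affine} if $\Lip(u-A)\le\sigma/2$ for some $A\in\mathcal A$. A \emph{$\gamma$-chart} of a map $\Theta$ is a $\gamma$-bi-Lipschitz map into $\R^d$ of the form $(\Theta,\Pi)$.

\begin{lemma}\label{chart}
For each $r$ there is $\gamma_r=\gamma_r(\mathcal A)\ge1$ such that every continuous selection $\Theta$ of $r$ nearly affine maps on $\B_R(x_0)$ has a $\gamma_r$-chart on $\B_{R/\gamma_r}(x_0)$.
\end{lemma}

\begin{proof}
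Rescale so that $x_0=0$ and $R=1$. Nearly affine maps form a convex set. They have a common Lipschitz constant $L$, which also works for their continuous selections on a ball. For $r=1$, let $\Pi$ be $\sigma$ times the orthogonal projection onto $\ker A$.

Let $r\ge2$ and $\gamma=\gamma_{r-1}$. Denote the pieces by $u_1,\dots,u_r$, and put
\[
\rho(x)=\max_{a,b}|u_a(x)-u_b(x)|,\qquad \Theta_t=(1-t)\Theta+tu_1 .
\]
If $\rho(x)>0$, the points $u_a(x)$ split into two groups at distance at least $\rho(x)/(r-1)$. The groups stay apart within distance $\rho(x)/(2Lr)$ of $x$. By connectedness, $\Theta$ uses only one group there, so each $\Theta_t$ is a selection of $r-1$ nearly affine maps. This settles the case $\rho(0)\ge\rho_0$, where the constant $\rho_0\in(0,L]$ is fixed below.

Suppose that $\rho(0)<\rho_0$. Put $V=\{|x|<1/2,\ \rho(x)>0\}$ and $s=\rho/(100Lr\gamma)$, so that $\Lip s\le1/100$. Choose a maximal disjoint family of balls $\B_{s_\nu}(x_\nu)$ with $x_\nu\in V$ and $s_\nu=s(x_\nu)$. The balls $\B_{3s_\nu}(x_\nu)$ cover $V$, and each $\Theta_t$ has a $\gamma$-chart on $D_\nu=\B_{5s_\nu}(x_\nu)$. Intersecting balls $D_\nu$ have comparable radii. By a volume count, they split into $T_0=T_0(d)$ classes of disjoint balls.

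Take functions $0\le\chi_\nu\le1$ supported in $\operatorname{int}D_\nu$, with $\sum_\nu\chi_\nu=1$ on $V$ and $\Lip\chi_\nu\le C(d)/s_\nu$. Since $|u_1-\Theta|\le\rho$, there is an integer $T=T(d,L,r,\gamma)$ such that the maps $e_\nu=\chi_\nu(u_1-\Theta)/T$ satisfy $\Lip e_\nu\le1/(2\gamma T_0)$.

Fix $t$, and add the $e_\nu$ to $\Theta_t$ one class at a time. On each $D_\nu$, all intermediate maps have $2\gamma$-charts with the same $\Pi$. By (J), consecutive maps differ by a $4\gamma^2$-bi-Lipschitz homeomorphism that preserves each ball of the class and fixes all other points. Therefore
\[
\Theta_t=\Bigl(\Theta_t+\sum\nolimits_\nu e_\nu\Bigr)\circ H_t ,
\]
where $H_t$ is a composition of $T_0$ such homeomorphisms. The bracket equals $\Theta_{t+1/T}$ on $\{|x|<1/2\}$.

Each of these homeomorphisms moves $x$ by at most $\rho(x)/L\le2|x|+\rho_0/L$. Take $\rho_0=3^{-T_0T-2}L$. Then a point of $\B_{\rho_0/L}(0)$ stays in $\{|x|<1/2\}$ during all $T_0T$ steps. On that ball, $\Theta=u_1\circ H_{1-1/T}\circ\dots\circ H_0$. A chart of $u_1$ now gives one of $\Theta$.
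\end{proof}

Call two problems \emph{conjugate}, written $P\approx P'$, if their lifts satisfy $\varphi'\circ\Phi=\psi\circ\varphi$ for a homeomorphism $\Phi:\Mh\to\Mh'$ and an increasing homeomorphism $\psi$ of $\R$.

\begin{lemma}\label{collar}
Under (C1), there is a homeomorphism from $\widehat E=\{(x,a):x\in\Mh,\ \varphi(x)\le a\}$ onto $E(P)$ that preserves $a$. Hence conjugate problems satisfying (C1) are equivalent.
\end{lemma}

\begin{proof}
By (C1), Lemma \ref{chart} applies to $(F_1,\dots,F_{k-1},\min_i(-g_i))$ near each point of $\partial M$. So $\partial M$ is locally collared in $M$. A locally collared subset of a metric space is collared \cite{Brown}. Thus there is an open embedding $\iota:\partial M\times[0,1)\to M$ with $\iota(v,0)=v$. Extend it to an embedding into $\Mh$ by $\iota(v,s)=(v,-s)$ for $s<0$.

Choose an increasing homeomorphism $\omega$ of $[0,\infty)$ with $|f(\iota(v,s))-f(v)|\le\omega(s)$ for $0\le s\le1/2$. For $v\in\partial M$ and $a\ge f(v)$, put $\delta=\min\{1/2,\omega^{-1}(a-f(v))\}$. In the coordinate $s$, map $[f(v)-a,\delta]$ affinely onto $[0,\delta]$, and fix all other points. This is a continuous bijection $\widehat E\to E(P)$. It is proper, so it is a homeomorphism.
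\end{proof}

\section{Deformations That Fix the Stationary Points}\label{flow}

\begin{proposition}\label{deform}
Consider systems $(\varphi_\tau,F_\tau)$, $\tau\in[0,1]$, obtained by adding $\tau e$ to a single function, where $e\in C^2$. This function is either $\varphi$, in which case we put $i=0$, or a member $c_j$ of block $i\ge1$. Assume that $\Mh_\tau\subset\operatorname{int}K\times[0,\infty)$ and that $\varphi_\tau-z$ is bounded on $K\times[0,\infty)$. Assume also that the nonregular points form a finite set $X$ independent of $\tau$, and that each $x^*\in X$ satisfies one of the following conditions.
\begin{itemize}
\item[(a)] $i=0$ and $e(x^*)=0$.
\item[(b)] $i\ge1$ and $e(x^*)=0$. There is $R$ such that $\nabla e(x)=W^\top\kappa$ implies $|\kappa_i|<R$, for all $\tau$, all $x\in\Mh_\tau\setminus X$ near $x^*$ and all $W\in J_\tau(x)$.
\item[(c)] $i\ge1$, $e$ equals a constant $s>0$ near $x^*$, and $b(x^*)=0$, where $b$ is the minimum of the other members of block $i$. If $x\in\Mh_\tau\setminus X$ is near $x^*$, with $\varphi(x)=\varphi(x^*)$ and $c_j(x)+\tau s=0$, then $x$ remains regular when the constant $b(x)$ is subtracted from these other members.
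\end{itemize}
Then there is a homeomorphism $\Phi:\Mh_0\to\Mh_1$ with $\varphi_1\circ\Phi=\varphi_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: smoothing.} Let $\vartheta_1$ be smooth, even and convex, with $\vartheta_1(u)=|u|$ for $|u|\ge1$. Put $\vartheta(u,\eps)=|\eps|\vartheta_1(u/|\eps|)$ and $\vartheta(u,0)=|u|$. Define
\[
\mu(y,y',\eps)=\tfrac12\bigl(y+y'-\vartheta(y-y',\eps)\bigr).
\]
Then $\mu\le\min(y,y')$, with equality if $|y-y'|\ge|\eps|$. For $\eps\ne0$, the partial derivatives in $y$ and $y'$ are nonnegative and sum to $1$. Replace the minimum of each block by nested applications of $\mu$, with the varying member outermost. This defines $F_\tau(x,\eps)$.

On $\Omega=\R^{n+1}\setminus X$ we use $\eps(x)=\sum_\nu\eps_\nu\chi_\nu(x)$. Here $(\chi_\nu)$ is a locally finite smooth partition of unity with compact supports, and $\eps_\nu>0$. By choosing the $\eps_\nu$ small, we can impose arbitrary positive bounds on $\eps$ and $|\nabla\eps|$, and on those of all partial sums, on each member of a locally finite family of compact sets. We call such an $\eps$ \emph{fine}.

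Take $\eps\le\operatorname{dist}(\cdot,X)$ and put $\eps=0$ on $X$. Let $\Mh^\eps_\tau$ be the zero set of $F_\tau(x,\eps(x))$. For fine $\eps$ it lies in $K\times[0,\infty)$, so $\varphi_\tau$ is proper on it, uniformly in $\tau$.

\emph{Step 2: smoothing does not change the two end systems.} Fix $\tau\in\{0,1\}$ and a regular point $x_0$. The function $\vartheta$ is positively homogeneous and smooth off the origin. On each sufficiently thin sector it therefore differs from a linear function by a function with arbitrarily small Lipschitz constant. Extend these differences to $\R^2$ with the same constant.

Members that are inactive at $x_0$ do not affect $F_\tau(x,\eps)$ near $(x_0,0)$. Hence, near this point, $(\varphi_\tau(x),F_\tau(x,\eps),\eps)$ is a continuous selection of finitely many nearly affine maps for
\[
\mathcal A=\left\{\begin{pmatrix}W&u\\0&1\end{pmatrix}: W\in J_\tau(x_0),\ |u|\le C\right\},
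\]
with a suitable constant $C$. Lemma \ref{chart} gives a chart, with additional component $\Pi$. Consequently, on a small closed ball about $x_0$, the map
\[
x\mapsto\bigl(\varphi_\tau(x),\,F_\tau(x,\eps'(x)),\,\Pi(x,\eps'(x))\bigr)\in\R^{n+1}
\]
is injective for every function $\eps'$ that is small in $C^1$. Suppose that two such functions differ only on a compact set $S$ inside the ball. By (J), a homeomorphism that fixes all points outside $S$ and preserves $\varphi_\tau$ carries one zero set onto the other.

Cover $\Omega$ by the interiors of balls whose radii are at most half the distance from their centres to $X$. Choose them so that, for each $\tau\in\{0,1\}$, every ball either lies in a ball of the above kind or misses $\Mh_\tau$. A fine triangulation gives a subordinate partition $(\chi_\nu)$ that splits into $n+2$ classes with disjoint supports.

Add the terms $\eps_\nu\chi_\nu$ one class at a time. For fine $\eps$, the balls that miss $\Mh_\tau$ miss all intermediate zero sets. On the other balls we use the homeomorphisms just constructed. They extend by the identity to $X$, because the balls shrink near $X$. This gives a homeomorphism $\Mh_\tau\to\Mh_\tau^\eps$ that preserves $\varphi_\tau$.

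\emph{Step 3: a controlled vector field.} Put
\[
\Psi(x,\tau)=(\varphi_\tau(x),F_\tau(x,\eps(x))),\qquad \Sigma=\{(x,\tau):x\in\Mh^\eps_\tau\setminus X\}.
\]
The map $\Psi$ is $C^2$ on $\Omega\times[0,1]$. As $\eps\to0$ in $C^1$ on a compact subset of $\Omega$, points of $\Sigma$ accumulate at pairs $(x,\tau)$ with $x\in\Mh_\tau$, and $D_x\Psi$ accumulates in $J_\tau(x)$. So for fine $\eps$, $D_x\Psi$ has independent rows on $\Sigma$.

For $x^*\in X$, let the \emph{control set} consist of those $(x,\tau)\in\Sigma$ with $x$ in a fixed small closed ball about $x^*$ and $\varphi_\tau(x)=\varphi_0(x^*)$. In cases (a) and (b) put $\omega=e$. In case (c) let $\omega$ be the smoothed version of $b$. Call a number $y$ \emph{allowed} if
\[
\text{(a) } 1-\tau y>0 \text{ and } 1+(1-\tau)y>0;\qquad \text{(b) } |y|<R;\qquad \text{(c) } y>0 .
\]
We claim that, for fine $\eps$, on the control set the equation $\nabla\omega=D_x\Psi^\top\kappa$ implies that $\kappa_i$ is allowed. The conditions are open in $(y,\tau)$, and $\kappa$ is locally bounded because the rows are independent. So it suffices to check the claim in the limit $\eps\to0$, with $W\in J_\tau(x)$ in place of $D_x\Psi$.

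In case (a), suppose that $1+(\tau'-\tau)\kappa_0=0$ for some $\tau'\in[0,1]$. Then $\nabla\varphi_{\tau'}(x)$ is a combination of rows $1,\dots,k$, although $x\notin X$. So this expression never vanishes, and it equals $1$ at $\tau'=\tau$. Case (b) is the hypothesis.

In case (c), the limit $w$ of $\nabla\omega$ is a convex combination of gradients of members attaining $b(x)$, and row $i$ is $\theta\nabla c_j+(1-\theta)w$ with $\theta\in[0,1]$. If $c_j(x)+\tau s>0$, then $\theta=0$ and $\kappa_i=1$. Otherwise suppose that $\kappa_i\le0$. Then $w-\kappa_i(\theta\nabla c_j+(1-\theta)w)$ is a positive multiple of a convex combination of $w$ and $\nabla c_j$. It lies in the span of the other rows, contrary to (c). This proves the claim.

At each point of $\Sigma$ we can now choose a vector $\zeta$ such that $D_x\Psi\,\zeta$ is the $i$th unit vector. On a control set we can also make $\nabla\omega^\top\zeta$ allowed. Indeed, this number can be chosen freely if $\nabla\omega$ is independent of the rows, and it equals $\kappa_i$ otherwise. The requirements are convex in $\zeta$, and control sets are closed in $\Sigma$. Extending locally with the pseudoinverse and using a partition of unity, we obtain a $C^1$ field $\zeta(x,\tau)$ near $\Sigma$ with these properties.

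\emph{Step 4: no trajectory reaches $X$.} Solve
\[
\dot x=-\partial_\tau\Psi_i(x,\tau)\,\zeta(x,\tau)
\]
on $\Sigma$. The map $\Psi$ is constant along solutions. By properness, a solution exists on all of $[0,1]$ unless it converges, forwards or backwards in $\tau$, to some $x^*\in X$. Suppose that it does. It then ends inside the control set of $x^*$.

In cases (a) and (b), points with $e=0$ give constant solutions. So $e\neq0$ along our solution, while $e\to e(x^*)=0$. In case (a), $\dot e=-e\,\nabla e^\top\zeta$, and the allowed range shows that $\tau|e|$ increases and $(1-\tau)|e|$ decreases. The first fact excludes forward convergence and the second excludes backward convergence. In case (b), $|\dot e|\le R|e|$, which excludes both.

In case (c), $\partial_\tau\Psi_i=s\theta$, where $\theta\ge0$ is the derivative of the outermost $\mu$ in its first argument. It vanishes near $(x^*,\tau)$ for each $\tau>0$, since $c_j(x^*)\ge0=b(x^*)$. So the convergence must occur as $\tau\downarrow0$. For small $\tau$ we have $\dot\omega\le0$, and $\omega\to0$ as $\tau\downarrow0$. Hence $\omega\le0$. On the other hand, $0=\mu(c_j+\tau s,\omega,\eps)\le\omega$. Thus $\mu$ attains its upper bound $\omega$, which forces $\theta=0$. The solution is therefore constant for small $\tau$, a contradiction.

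The flow thus defines a homeomorphism $(\Mh_0^\eps\setminus X)\times[0,1]\to\Sigma$. A trajectory that starts close enough to $x^*$ misses any given compact subset of $\Sigma$, in particular the part over a small sphere about $x^*$. So the time-one map extends continuously by $x^*\mapsto x^*$, and so does its inverse. Together with Step 2, this proves the proposition.
\end{proof}

\section{Proof of Sufficiency in Theorem \ref{main}}\label{suff}

Assume (C1)--(C3). By Remark \ref{closed}, the stationary set is compact. By (C2) it is finite, and $P$ is the centre of a uniform ball $\U$. Shrink $\U$ so that all its problems satisfy (C3). Fix cutoffs $\chi_\nu$ that equal $1$ near $B_\nu$ and have disjoint supports in $K$.

By Lemma \ref{lift}, along any segment in $\U$ that keeps the stationary points fixed, the set $X$ of Proposition \ref{deform} consists of the lifts of these points.

\begin{lemma}\label{jet}
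Let a segment in $\U$ change a single function by $\tau e$, where $e$ and $\nabla e$ vanish at the stationary points. Then its endpoints are conjugate.
\end{lemma}

\begin{proof}
For the objective, Proposition \ref{deform}(a) applies. For a constraint we verify (b). If it fails, there are times $\tau_t$, points $x_t\to x^*$ with $x_t\ne x^*$, and relations $\nabla e(x_t)=W_t^\top\kappa^t$ with $|\kappa^t|\to\infty$. Rows $1,\dots,k$ are uniformly independent near $x^*$, so $|\kappa^t_0|\to\infty$. The point $x_t$ is then nonregular for the problem at time $\tau_t$ with objective $f-e/\kappa_0^t$. For large $t$ this problem lies in $\U$, and $x^*$ is also nonregular for it. This contradicts uniformity.
\end{proof}

\begin{lemma}\label{open}
Let $P'\in\U$ have the stationary point $v^*\in B_\nu$, with a multiplier $\lambda$ such that $\lambda_j=0$. Let $j$ be an inequality, or a member of a pair whose other member $j'$ is active at $v^*$. If adding $s\chi_\nu$ to $c_j$, with $s>0$, gives a problem in $\U$, then that problem is conjugate to $P'$.
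\end{lemma}

\begin{proof}
Write $P'=(f,c)$. The stationary points stay fixed along the segment. Replace each function, in a tiny neighbourhood of $v^*$ and using a cutoff, by its Taylor polynomial of degree two. This change is arbitrarily small in $C^2$. By Lemma \ref{jet}, applied at both ends of the segment, we may therefore assume that the data are polynomial near $v^*$.

At the other stationary points, Proposition \ref{deform}(b) holds trivially. We verify (c) at $x^*=(v^*,0)$. It is vacuous unless $c_j(v^*)=0$, so assume this.

For small $(t,y)$, let $P(t,y)$ be obtained by adding $t\chi_\nu$ to $c_j$ and $y\chi_\nu$ to every other $c_r$ in its block. Let $v(t,y)$ be its stationary point in $B_\nu$. This map is continuous and semialgebraic near $(0,0)$, and $v(t,0)=v^*$ for $t\ge0$. For fixed $t$, the function $V(y)=f(v(t,y))$ satisfies
\begin{equation}\label{value}
V'(y)=-\sum\nolimits_r\lambda_r
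\end{equation}
for all but finitely many $y$. Here $\lambda$ is any multiplier at $v(t,y)$, and the sum runs over the constraints shifted by $y$. To see this, split the range of $y$ into finitely many intervals on which $v$ is $C^1$ and the active set is constant, and differentiate the active constraints.

Suppose that (c) fails at points $x=(v,z)$ arbitrarily close to $x^*$. Put $t=\tau s=-c_j(v)\ge0$ and $\beta=b(x)$; both are small. We have $\beta>0$, since $x\notin X$. By Lemma \ref{lift}, $v=v(t,-\beta)$. Moreover, $z=\beta$ if $j$ is an inequality, and $z=0$ otherwise.

If $j$ is an inequality, \eqref{value} gives $V(-\beta)\ge V(0)$. Then $\varphi(x)=V(-\beta)+\beta>\varphi(x^*)$, a contradiction.

Now let $\{j,j'\}$ be a pair. Let $D$ be the semialgebraic set of points near $v^*$ that are stationary for the problem with this pair deleted and satisfy $c_{j'}>0$. Every $u\in D$ has $c_j(u)>0$. Otherwise $u$ would be stationary for $P(-c_j(u),0)$, and so $u=v^*$, whereas $c_{j'}(v^*)=0$. We distinguish two cases.

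Suppose first that $v^*$ lies in the closure of $D$. By the curve selection lemma \cite{BCR}, for every small $\beta>0$ there is $u\in D$ with $c_{j'}(u)=\beta$. This point is stationary for $P(t,-\beta)$, so $u=v$. But $c_j(u)>0\ge c_j(v)$, a contradiction.

Suppose next that $D$ misses a neighbourhood of $v^*$. For $-\beta\le y<0$, the point $u=v(t,y)$ satisfies $c_{j'}(u)>0$. We claim that each of its multipliers has $\lambda_{j'}\ne0$. Assume that $\lambda_{j'}=0$. If $c_j(u)+t=0$, then $u$ is stationary for $P(t,0)$, so $u=v^*$. If $c_j(u)+t>0$, then also $\lambda_j=0$, so $u\in D$. Both are impossible, which proves the claim.

By Lemma \ref{connected}, $\lambda_{j'}$ has a single sign on the multiplier set at each such $y$. By Remark \ref{closed}, this sign is constant on $[-\beta,0)$. So $V$ is strictly monotone by \eqref{value}, contradicting $V(-\beta)=\varphi(x)=\varphi(x^*)=V(0)$.
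\end{proof}

\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
By Lemma \ref{collar}, it suffices to show that every sequence $P_t=(f_t,c^t)\to P$ has a subsequence conjugate to $P$. For $m=0$, this also gives the last statement of the theorem.

Let $v_t\to v^*$ be the stationary points in one of the balls $B_\nu$. Steps 1--3 are carried out for each $\nu$, and $t$ is always large.

\emph{Step 1: fixing the multiplier.} Choose multipliers $\lambda^t$ at $v_t$. Pass to a subsequence on which the active set $I$ at $v_t$ and the sign pattern of $\lambda^t$ are constant, and $\lambda^t\to\lambda$. Then $\lambda$ is a multiplier of $P$ at $v^*$, supported in the complete set $I$. Lemma \ref{reduce} gives a polygonal path from $\lambda$ to $\lambda^0$ and a set $S\subset I$. Put the segment $[\lambda^t,\lambda]$ in front of this path.

Every $\eta$ on the resulting path is admissible at $v_t$. It is a multiplier at $v_t$ for the objective
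\[
f_t(v)+\chi_\nu(v)\Bigl(\sum\nolimits_r\eta_r\nabla c^t_r(v_t)-\nabla f_t(v_t)\Bigr)^{\!\top}(v-v_t).
\]
The added term vanishes at $v_t$, is affine in $\eta$, and tends to $0$ in $C^2$ uniformly along the path. Apply Proposition \ref{deform}(a) to each edge. We may thus assume that $\lambda^0$ is a multiplier of $P_t$ at $v_t$.

\emph{Step 2: fixing the active set.} In both $P_t$ and $P$, open every constraint outside $S$ that is active for $P$ at $v^*$. Use $\chi_\nu$ and one small $s>0$ independent of $t$. By Lemma \ref{open}, the conjugacy classes do not change. We keep the notation, so that $P_t\to P$ in $\U$. The active sets at $v_t$ and at $v^*$ now both equal $S$, and the gradients in $S$ are independent at $v^*$.

\emph{Step 3: fixing the constraints.} Choose a linear map $T$ such that $Y(v)=(c_S(v),T(v-v^*))$ is a coordinate system at $v^*$. Put $Y_t(v)=(c^t_S(v),T(v-v_t))$. The maps $Y_t^{-1}\circ Y$ converge to the identity in $C^2$ near $v^*$. With a fixed cutoff, they extend to diffeomorphisms of $\R^n$ that converge to the identity in $C^2$ and equal it outside $B_\nu$.

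Compose the data of $P_t$ with these diffeomorphisms. Then $v_t=v^*$ and $c^t_S=c_S$ near $v^*$, and $\lambda^0$ is still a multiplier. The other constraints are positive near $v^*$, so we can make them agree there with those of $P$ without changing $\Mh$. Once this is done for all $\nu$, Lemma \ref{jet} lets us replace the constraints of $P_t$ by those of $P$, one at a time.

\emph{Step 4: fixing the objective.} The problems $P_t$ and $P$ now have the same constraints, the same stationary points and a common multiplier at each of them. By (C3), there are diffeomorphisms $\psi_t\to\mathrm{id}$ of $\R$, converging in $C^2$, with $\psi_t\circ\varphi_t=\varphi$ on $X$. We take them to be translations on a fixed neighbourhood of each stationary value, and the identity outside a fixed interval.

Consider the segment from $\psi_t\circ\varphi_t$ to $\varphi$. On a fixed neighbourhood of $X$, and outside a fixed compact subset of $\Mh$, each objective on it agrees, up to a local constant, with the lift of a convex combination of $f_t$ and $f$. There the nonregular points are exactly those of $X$. The remaining compact set consists of regular points of $\varphi$, and these stay regular for large $t$. Proposition \ref{deform}(a) now gives $P_t\approx P$.
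\end{proof}

\section{Proof of Necessity in Theorem \ref{main}}\label{nec}

\emph{Step 1: (i) implies (C1).} Let $\U$ be an open ball of problems equivalent to $P$. Their feasible sets are all homeomorphic. By Theorem \ref{jrs}, they are nonempty compact manifolds with boundary, and $p+l\le n$.

Suppose that there is an abnormal vector at $v^*$. Choose such a vector $\lambda$ and a complete set $I$ containing its support, with $|I|$ minimal. Then $\lambda$ is nonzero at every signed index. We make several arbitrarily small perturbations.

First open the active constraints outside $I$. If $I$ has a signed index, every dependency among its gradients is a multiple of $\lambda$. Indeed, another dependency would either vanish at all signed indices, or let us move $\lambda$ until a signed entry first vanishes. Both contradict minimality. If $I$ has no signed index, then $|I|=p+l\le n$, and we reach the same property by perturbing the gradients while keeping the dependency $\lambda$. As in Lemma \ref{open}, make the data polynomial near $v^*$.

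Fix $j$ with $\lambda_j\ne0$, signed if possible. The functions $c_r$, $r\in I\setminus\{j\}$, can be completed by further functions $w$ to coordinates centred at $v^*$. The function $\sum_r\lambda_rc_r$ vanishes at $v^*$ together with its gradient. Adding a small multiple of $|v-v^*|^2$ to $c_j$ near $v^*$ makes its Hessian in $w$ nonsingular. The Morse lemma with parameters then gives new coordinates $w=(w_+,w_-)$ such that
\[
\sum\nolimits_{r\in I}\widetilde\lambda_r(v)c_r(v)+|w_+|^2-|w_-|^2=0,
\]
where the $\widetilde\lambda_r$ are smooth, $\widetilde\lambda_r(v^*)=\lambda_r$ and $\widetilde\lambda_j\equiv\lambda_j$. Multiply each signed $c_r$ by $|\widetilde\lambda_r|$; this does not change the feasible set, and we still have coordinates.

Let $\chi$ be a cutoff at $v^*$ with small support that depends on $w$ only through $|w|^2$. Let $M_\tau$ be the feasible set obtained by subtracting $\tau\chi/\lambda_j$ from the original $c_j$, for small $\tau\ge0$. Near $v^*$, a point of $M_\tau$ is described by $w$, by the rescaled values $y\ge0$ of the inequalities in $I$, and by the difference of the two rescaled values for each pair in $I$. Collect these differences in $u_+$ or $u_-$ according to the sign of $\lambda$ on the pair. These variables are subject to the single equation
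\[
\rho=\alpha+\tau\chi,\qquad\text{where}\quad
\alpha=\|y\|_1+\|u_+\|_1+|w_+|^2,\quad \rho=\|u_-\|_1+|w_-|^2 .
\]

Let $d$ be the dimension of $(u_-,w_-)$. If $d=0$, then $v^*$ is isolated in $M_0$, and $M_\tau=M_0\setminus\{v^*\}$ for $\tau>0$. If $d\ge1$, write $(u_-,w_-)=(\rho\,\theta_u,\sqrt\rho\,\theta_w)$, where $\theta$ lies in the topological sphere $\{\|\theta_u\|_1+|\theta_w|^2=1\}$. The function $\chi$ is Lipschitz in $\rho$. So for small $\tau>0$, the equation has a unique solution $\rho>0$, which depends continuously on $(y,u_+,w_+,\theta)$.

Replacing $\rho$ by $\alpha$ defines a continuous surjection $M_\tau\to M_0$ that is the identity where $\chi=0$. It collapses the $(d-1)$-sphere $\{\alpha=0\}$ near $v^*$ to the point $v^*$, and is otherwise injective. In both cases, the exact sequence of \v Cech cohomology gives
\[
\operatorname{Eul}(M_0)=\operatorname{Eul}(M_\tau)-\operatorname{Eul}(S^{d-1})+1,
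\]
where $\operatorname{Eul}$ is the Euler characteristic and $S^{-1}=\emptyset$. Since $\operatorname{Eul}(S^{d-1})$ is even, $M_0$ and $M_\tau$ are not homeomorphic. This is a contradiction.

\emph{Step 2: (i) implies (ii).} Shrink $\U$ so that (C1) holds throughout. For $P'\in\U$, let $T(P')$ be the set of levels near which the homotopy type of $L^a(P')$ is not constant. An equivalence maps $T(P)$ onto $T(P')$ through $\psi$, so $N=|T(P')|$ does not depend on $P'$. For generic $P'$, Theorem \ref{jrs} shows that $T(P')$ is the set of stationary values, since attaching a cell changes the Euler characteristic. So generic problems in $\U$ have exactly $N$ stationary points.

It follows that every $P'\in\U$ has at most $N$ stationary points. Otherwise Lemma \ref{reduce} would make $N+1$ of them nondegenerate, and they would persist in a nearby generic problem.

Let $a$ not be a stationary value of $P'$, and let $a'$ be close to $a$. Choose an increasing diffeomorphism $\psi$ with $\psi(a')=a$ that is the identity outside a bounded interval free of stationary values. Along the segment from $\varphi$ to $\psi\circ\varphi$, the nonregular points and their values do not change. Proposition \ref{deform}(a) and Lemma \ref{collar} give $L^a(P')\cong L^{a'}(P')$. Hence $T(P')$ consists of stationary values, and $P'$ has exactly $N$ of them.

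\emph{Step 3: (ii) implies (iii).} Let $N$ be the common number of stationary values. Generic problems near $P$ have $N$ stationary points, so, as in Step 2, all problems near $P$ have at most $N$. They therefore have exactly $N$, with distinct values. This gives (C3).

Let $v^*$ be stationary for $P$, and choose $r_0$ so that $\B_{r_0}(v^*)\subset K$ contains no other stationary point. Let $\chi$ be a cutoff supported in the interior of this ball and equal to $1$ on $\B_{r_0/2}(v^*)$. Let $e$ be a perturbation that is small in $C^2(\B_{r_0}(v^*))$.

The problem $P+\chi e$ has $N-1$ stationary points outside the ball, and hence exactly one inside. By Remark \ref{closed}, the stationary points of both $P+e$ and $P+\chi e$ in the ball tend to $v^*$ as $e\to0$. The two problems coincide on $\B_{r_0/2}(v^*)$. So $P+e$ has exactly one stationary point in $\B_{r_0}(v^*)$, and it tends to $v^*$. This proves (C2).\hfill$\square$

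\end{document}
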